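# The Price of Convexity for Merit Functions in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nikaido–Isoda function of a convex–concave game is convex, but evaluating it requires best responses. Its gradient-based version (GNI) is cheap and is convex for quadratic games, but not in general. We prove that no merit function has both virtues, and we determine the trade-off. For zero-sum games with condition number $\kappa$, the best factor within which $k$ queries can evaluate *any* convex merit function is $\Theta(1+\kappa/k^2)$. An accelerated GNI function attains it. For general-sum strongly monotone games the factor is $\Theta(1+\kappa/k)$, so one evaluation costs as much as solving the game. Without strong monotonicity, no bounded number of queries suffices, even for zero-sum games with two scalar players. The lower bounds allow randomization, adaptive queries at arbitrary points, and derivatives of all orders.

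## 1. Introduction

Let $N$ players choose $z=(x_1,\dots,x_N)$, where player $i$ controls $x_i\in\mathbb R^{n_i}$ and pays $f_i(z)$. The *field* of the game is
$$F(z)=(\nabla_1f_1(z),\dots,\nabla_Nf_N(z)).$$
Our fields are monotone, so the Nash equilibria are the zeros of $F$. A *merit function* is a nonnegative function that vanishes exactly at the equilibria. The classical example is that of Nikaido and Isoda (1955),
$$\psi(z)=\sum_i\Big(f_i(z)-\inf_u f_i(u,z_{-i})\Big).$$
It is convex for convex–concave zero-sum games, but each evaluation solves an optimization problem per player.

Raghunathan, Cherian and Jha (2019) replace each infimum by one gradient step. They prove that the resulting GNI function is convex for every quadratic game, and they observe that convexity is lost for nonlinear games. This leaves a basic question about their program. *Is there some other formula, as cheap as GNI, that turns every convex–concave or monotone game into convex minimization?*

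We show that there is none. Let $\alpha_k$ be the best multiplicative error with which $k$ queries can evaluate a convex merit function, optimized over both the function and the algorithm.

- **Zero-sum games.** At condition number $\kappa$, we have $\alpha_k=\Theta(1+\kappa/k^2)$ (§4.1). Thus GNI is optimal up to a constant among formulas of constant cost. An accelerated GNI function (§3) is optimal for every budget.
- **General-sum games.** Here $\alpha_k=\Theta(1+\kappa/k)$ (§4.2). For merit functions with uniform error bounds, relative accuracy $\epsilon$ costs $\Theta(\kappa\log(1/\epsilon))$ queries, which is the cost of solving the game (§4.3).
- **Two scalar players.** For smooth convex–concave games on $\mathbb R\times\mathbb R$, we have $\alpha_k=\infty$ for every $k$ (§5).

The same thresholds apply to exact evaluation of any convex, star-convex or pseudoconvex function minimized at the equilibria, whatever its minimum value. For convex minimization, in contrast, the objective is such a function and costs one query. The results also separate monotone games from convex–concave games, although the two classes are equally hard to solve with first-order methods.

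## 2. Related Work

Merit functions for variational inequalities are surveyed by Facchinei and Pang (2003). The regularized gap function (Fukushima, 1992) and the D-gap function (Peng, 1997) need one evaluation of $F$, but are generally nonconvex. So is $\|F\|^2$, which underlies Hamiltonian descent (Abernethy et al., 2021). The dual gap function and the function of Fitzpatrick (1988) are convex, but involve a global supremum. Regularized Nikaido–Isoda functions are studied by von Heusinger and Kanzow (2009). We know of no earlier lower bound that applies to all convex merit functions.

Two impossibility results are close in spirit. Baillon, Combettes and Cominetti (2012) show that cycles of periodic projections have no variational characterization. Biggar et al. (2026) show that tractable Lyapunov functions for uniformly Nash-convergent dynamics in general games would imply PPAD = CLS.

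Our games, however, are easy to solve. They admit polynomial-time algorithms, even under the weaker Minty condition (Anagnostides et al., 2025). In the strongly monotone case their first-order complexity is $\Theta(\kappa\log(1/\epsilon))$ (Tseng, 1995; Zhang et al., 2022). That lower bound is attained by quadratic games, on which GNI is convex, so it does not explain our results.

Our obstruction is a cycle of pairwise consistent comparisons, as in revealed preference theory (Gale, 1960). We hide it using the chain of Nesterov (2004), a cyclic shift as in Park and Ryu (2022), and random rotations with flat regions (Woodworth and Srebro, 2016; Carmon et al., 2020). Step 1 of Theorem 4 is a form of nonsmooth convex–concave interpolation; see Krivchenko et al. (2026) and the references there. The upper bounds use standard methods.

## 3. Convex Merit Functions

**Assumption 1.** The costs are $C^\infty$, the field is monotone and 1-Lipschitz, and an equilibrium exists.

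Let $\mathcal M_\kappa$ be the class of such games, in all dimensions, whose field is $(1/\kappa)$-strongly monotone. Let $\mathcal Z_\kappa\subset\mathcal M_\kappa$ consist of the two-player zero-sum games. For two players we write $z=(x,y)$, and we identify a zero-sum game with $f_1$.

A merit function on a class assigns a function $M_f$ to each game $f$, in an arbitrary way. A *query* at a point returns the values and all derivatives of all costs there. An *evaluator with budget $k$* is a measurable randomized algorithm that receives $z$, makes at most $k$ adaptive queries anywhere, and outputs $\widehat M$. It has *distortion* $\alpha\ge1$ if, for all $f$ and $z$,
$$\Pr\big[M_f(z)/\alpha\le\widehat M\le M_f(z)\big]\ge 2/3 .$$
Let $\alpha_k(\mathcal C)$ be the infimum of $\alpha$ over all convex merit functions on $\mathcal C$ and all evaluators with budget $k\ge1$.

A *unimodal reformulation* assigns real-valued functions $M_f$ such that
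$$M_f((1-t)z+tw)<M_f(z)\qquad(0<t<1)$$
whenever $w$ is an equilibrium and $z$ is not. Every convex, star-convex or pseudoconvex function whose minimizers are the equilibria qualifies. *Exact evaluation* means that $\widehat M=M_f(z)$ with probability at least $2/3$.

We begin with the upper bounds, which are deterministic and use only values and gradients. Let $h=f_i(\cdot,z_{-i})$, and run Nesterov's method from $u_0=v_0=x_i$:
$$q_t=(1-\theta_t)u_t+\theta_tv_t,\qquad u_{t+1}=q_t-\nabla h(q_t),\qquad v_{t+1}=v_t-\nabla h(q_t)/\theta_t .$$
Here $\theta_0=1$, and $\theta_{t+1}\in(0,1)$ solves $(1-\theta_{t+1})/\theta_{t+1}^2=1/\theta_t^2$, so that $\theta_t\le2/(t+2)$. Let $V_j(z)$ be the sum over players of $h(u_0)-h(u_j)$. Then $V_1$ is the GNI function with step size 1.

**Lemma 1.** *On $\mathcal Z_\kappa$, the function $V_j$ costs at most $2j+1$ queries, and*
$$\tfrac12\min\{1,(j+1)^2/(8\kappa)\}\,\psi\le V_j\le\psi .$$

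*Proof.* The upper bound is immediate. Convexity and smoothness give, for every $u'$,
$$h(u_{t+1})\le h(u')+\tfrac12\big(\|u'-q_t\|^2-\|u'-u_{t+1}\|^2\big).$$
Fix any $u$, take $u'=(1-\theta_t)u_t+\theta_tu$, and write $e_t=h(u_t)-h(u)$. Then
$$e_{t+1}\le(1-\theta_t)e_t+\tfrac12\theta_t^2\big(\|u-v_t\|^2-\|u-v_{t+1}\|^2\big).$$
Dividing by $\theta_t^2$ and summing gives $e_j\le2\|u-u_0\|^2/(j+1)^2$.

Let $u^*$ minimize $h$ and put $\Delta=h(u_0)-h(u^*)$, so that $\|u^*-u_0\|^2\le2\kappa\Delta$. With $u=u_0+s(u^*-u_0)$ and $s\in[0,1]$,
$$h(u_0)-h(u_j)\ge\big(s-4\kappa s^2/(j+1)^2\big)\Delta .$$
Choose $s=\min\{1,(j+1)^2/(8\kappa)\}$ and sum over the players. ∎

**Lemma 2.** *On $\mathcal M_\kappa$, the distance $\|z-w\|$ to the equilibrium $w$ can be evaluated with $k$ queries and distortion $O(1+\kappa/k)$.*

*Proof.* For $k<24$, output $\|F(z)\|$, which has distortion $\kappa$. Otherwise put $j=\lfloor k/2\rfloor$ and $\lambda=12/j\le1$, and let $p$ be the zero of $F+\lambda(\cdot-z)$. Strong monotonicity gives $\lambda\langle z-p,p-w\rangle\ge\|p-w\|^2/\kappa$. Hence
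$$\|z-p\|\le\|z-w\|\le(1+\lambda\kappa)\|z-p\|.$$
For a $\lambda$-strongly monotone, $L$-Lipschitz field, an extragradient step of size $1/(4L)$ multiplies the squared distance to the zero by at most $1-\lambda/(4L)$ (see Tseng, 1995). With $L=2$, running $j$ steps from $z$ gives $\hat p$ with $\|\hat p-p\|\le\|z-p\|/2$. The output $\frac23\|z-\hat p\|$ has distortion $3(1+\lambda\kappa)$. ∎

### 3.1 Cycles Rule Out Convexity

An evaluator *confuses* $f$ and $f'$ at $z$ if, run with the same random seed on both games, it gives equal outputs with probability greater than $2/3$. With positive probability the two outputs are then equal and both correct, so
$$M_f(z)\le\alpha M_{f'}(z).\tag{1}$$

**Lemma 3.** *Let $\tau>0$, and let $f^a$ and $z_a$, for $a\in\mathbb Z/4$, be games and points. Suppose that for every $a$:*

1. *$z_{a+1}+\tau(z_{a+1}-z_a)$ is an equilibrium of $f^a$, and $z_a$ is not;*
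2. *the evaluator confuses $f^{a-1}$ and $f^a$ at $z_a$.*

*Then its distortion for any convex merit function is at least $1+1/\tau$, and it evaluates no unimodal reformulation exactly.*

*Proof.* Put $m_a=M_{f^a}(z_a)$. For a convex merit function $m_a>0$, and (1) and convexity give
$$m_{a+1}\le\alpha M_{f^a}(z_{a+1})\le\frac{\alpha\tau}{1+\tau}\,m_a .$$
Multiplying around the cycle proves the first claim. For an exactly evaluated unimodal reformulation, $m_{a+1}=M_{f^a}(z_{a+1})<m_a$ for all $a$, which is impossible. ∎

### 3.2 Four Planar Games: An Example

Identify $\mathbb R^2$ with $\mathbb C$ and fix $0<\tau\le1/11$. Put
$$\zeta_a=\mathrm i^a(2-\mathrm i),\qquad\omega_a=\zeta_{a+1}+\tau(\zeta_{a+1}-\zeta_a).$$
The coordinates of these eight points form a finite set $\Xi\subset[-3,3]$. The zero-sum game
$$P(\xi,\eta)=\tfrac12\xi^2-\tfrac12\eta^2+4\xi\eta$$
has field $S(\zeta)=(1-4\mathrm i)\zeta$. Put $\gamma_a=-S(\omega_a)$. We have $\zeta_1-\zeta_0=(-1,3)$ and $\gamma_0=(-9-11\tau,\,2-7\tau)$, whose signs agree. By quarter-turn symmetry, for all $a$ and $l\in\{1,2\}$,
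$$1\le|\gamma_{a,l}|\le10,\qquad \operatorname{sign}(\gamma_{a,l})\,(\omega_{a,l}-\zeta_{b,l})\ge\tau\quad\text{for }b\in\{a,a+1\}.\tag{2}$$

We can therefore choose smooth convex functions $U_{a,l}$ that vanish near $\zeta_{a,l}$ and $\zeta_{a+1,l}$, with $U_{a,l}'(\omega_{a,l})=\gamma_{a,l}$ and $U_{a,l}''\le20/\tau$. Define
$$P^a(\xi,\eta)=P(\xi,\eta)+U_{a,1}(\xi)-U_{a,2}(\eta).$$
This game is strongly convex–concave and has equilibrium $\omega_a$. It agrees with $P$ near $\zeta_a$ and $\zeta_{a+1}$.

Lemma 3 now applies to any evaluator that queries only its input. The rest of the paper prevents evaluators with $k$ unrestricted queries from seeing the added terms.

## 4. Lower Bounds for Strongly Monotone Games

Fix $k$ and $\kappa\ge132$, and put $\mu=22/\kappa$. Let $Q=(Q_1,Q_2)$ be a game whose costs are linear combinations of $\|x\|^2$, $\langle x,y\rangle$ and $\|y\|^2$. It is defined in every dimension, and is unchanged when one orthogonal matrix is applied to both $x$ and $y$.

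A *core* is a smooth game $g=(g_1,g_2)$ on $\mathbb R^d\times\mathbb R^d$ with $\|\nabla g_i(z)\|=O(1+\|z\|)$. We require the fields of $Q$ and of every core to be $\mu$-strongly monotone and 10-Lipschitz.

Split the coordinates of $\mathbb R^d$ into $k$ blocks. Let $\Pi_t$ keep the first $t$ blocks of each player and set all other coordinates to zero. Let $\Omega_t$ be the open set on which both players' coordinates in blocks $t,\dots,k$ are smaller than $\delta$ in absolute value. Cores $g,g'$ are *twins at $z$* if, for some $\delta>0$ and with $R(s)=g(z+s)-Q(s)$,
$$g(z+s)=g'(z+s)=Q(s)+R(\Pi_ts)\qquad(1\le t\le k,\ s\in\Omega_t).\tag{3}$$

**Lemma 4.** *Fix finitely many cores, finitely many twin triples $(g,g',z)$ among them, and an evaluator with budget $k$. There are an affine isometry $A$ and a game $\tilde g\in\mathcal M_\kappa$ for each core $g$ such that:*

1. *$A$ maps the equilibrium of $g$ to that of $\tilde g$;*
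2. *$\tilde g$ is zero-sum if $g$ and $Q$ are;*
3. *for each triple, the evaluator confuses $\tilde g$ and $\tilde g'$ at $Az$.*

*Proof.* A random rotation hides the later blocks from nearby queries. To handle distant queries, we replace the core by shifted copies of $Q$ beyond a random scale. We choose $K$, then $J$, then $n$ sufficiently large. In particular, $K$ exceeds the norms of all the given points and equilibria.

*Step 1: the games.* Extend each core to $\mathbb R^n\times\mathbb R^n$ by adding $Q$ on the new coordinates. Take distinct new coordinate vectors $e'_j,e''_j$ for $0\le j\le J$, and put
$$c_j=K^j(e'_j,e''_j)/\sqrt2,\qquad Q^j=Q(\cdot-c_j).$$
Choose a smooth $b:[0,\infty)\to[0,1]$ equal to 1 on $[0,3]$ and to 0 on $[K/10,\infty)$. By making it a rescaled cutoff in $\log t$, we ensure $|tb'(t)|+|t^2b''(t)|=O(1/\log K)$. Put $b_j(z)=b(\|z-c_j\|/K^j)$. For $1\le\ell\le J$ define
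$$g^{[\ell]}=Q^J+\sum_{j=\ell+1}^Jb_j\,(Q^{j-1}-Q^j)+b_\ell\,(g-Q^\ell),$$
$$g^{\rm out}=Q^J+\sum_{j=1}^Jb_j\,(Q^{j-1}-Q^j).$$

We have $b_j=1$ for $\|z\|\le2K^j$ and $b_j=0$ for $\|z\|\ge K^{j+1}/2$, so the transition shells are disjoint. Hence $g^{[\ell]}=g$ for $\|z\|<2K^\ell$. For $\|z\|>K^{\ell+1}/2$ we have $g^{[\ell]}=g^{\rm out}$, and only $c_\ell,\dots,c_J$ are involved.

On shell $j$, the game $g^{[\ell]}$ blends two games with weights $b_j$ and $1-b_j$. Their costs differ by $O(\|z\|^2)$ and their gradients by $O(\|z\|)$. Moreover,
$$\|z\|\,\|\nabla b_j\|+\|z\|^2\|\nabla^2b_j\|=O(1/\log K).$$
These constants do not depend on $K$, $J$ or $n$. By the product rule, the Jacobian of the blended field is within $O(1/\log K)$ of a convex combination of the two original Jacobians. For large $K$, the field of $g^{[\ell]}$ is therefore $(\mu/2)$-strongly monotone and 11-Lipschitz.

Choose $\ell$ uniformly and, independently, a Haar orthogonal matrix $O$ acting on each player's vector. Set
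$$Az=O(z-c_J),\qquad\tilde g(Az)=g^{[\ell]}(z)/11 .$$
Then $\tilde g\in\mathcal M_\kappa$, and claims 1 and 2 hold. We omit the factor 11 below.

*Step 2: a simulated run.* Fix a triple $(g,g',z)$ and give the evaluator the input $Az$. Write its $t$-th query as $Az+v_t$, and respond as follows.

- If $\|v_t\|\le K^{\ell-1}$, answer from the function $v\mapsto Q(v)+R(\Pi_tO^{\mathsf T}v)$. Call the query *near*.
- If $\|v_t\|\ge K^{\ell+1}$, answer from $v\mapsto g^{\rm out}(z+O^{\mathsf T}v)$.
- Otherwise abort.

The run *succeeds* if it does not abort and the core coordinates of $O^{\mathsf T}v_t$ lie in $\Omega_t$ for every near query. By (3) and Step 1, a successful run coincides with the real runs on both $\tilde g$ and $\tilde g'$.

*Step 3: failure is unlikely.* Fix $O$ and the seed. Neither of the two possible answers depends on $\ell$. So the runs for all $\ell$ lie in one binary tree with fewer than $2^k$ queries. Each query aborts for at most two values of $\ell$. The probability of aborting is thus at most $2^{k+1}/J$.

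Now fix $\ell$ and the seed. Let $E_t\subset\mathbb R^n$ be spanned by the first $t-1$ blocks and by both players' components of $c_j-z$, for $\ell\le j\le J$. The input and the distant answers depend on $O$ only through these vectors $O(c_j-z)$. By induction, $v_t$ is determined by $O|_{E_t}$.

Condition on this restriction, and let $v'$ be one player's component of a near query $v_t$. Then $O^{\mathsf T}v'=e+e^\perp$, where $e\in E_t$ is fixed and $e^\perp$ is uniform on a sphere in $E_t^\perp$. Both have norm at most $K^{\ell-1}$.

Expand $e$ in the given spanning vectors. Its $e'_j$ and $e''_j$ coordinates show that each component of $c_j-z$ has coefficient at most $\sqrt2K^{\ell-1-j}$ in absolute value. So every coordinate of $e$ in blocks $t,\dots,k$ has absolute value at most $6\|z\|/K$, which is below $\delta/2$ for large $K$.

Every coordinate of $e^\perp$ has second moment at most $K^{2J}/(n-\dim E_t)$. By Chebyshev's inequality and a union bound, the probability that some near query leaves $\Omega_t$ tends to zero as $n\to\infty$.

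We can therefore make the failure probabilities, summed over all triples, less than $1/3$. Some fixed $(O,\ell)$ does as well, which proves claim 3. ∎

### 4.1 Zero-Sum Games

**Theorem 1.** *We have $\alpha_k(\mathcal Z_\kappa)=\Theta(1+\kappa/k^2)$, with absolute constants. Exact evaluation of any unimodal reformulation on $\mathcal Z_\kappa$ needs $\Omega(\sqrt\kappa)$ queries.*

*Proof.* The upper bound is Lemma 1, or Lemma 2 when $k<3$. For the lower bounds we may assume $\mu k^2\le10^{-6}$, since otherwise they are trivial. Take $d=k$, blocks of one coordinate, and $Q_1=-Q_2=\frac\mu2(\|x\|^2-\|y\|^2)$.

*Step 1: a chain.* Define, for $j=k-1,\dots,1$,
$$\phi_k=1,\qquad d_j=\mu\sum_{l>j}\phi_l,\qquad\phi_j=\phi_{j+1}+d_j,$$
and put $\nu=\mu\sum_{l=1}^k\phi_l$. Backward induction gives $1\le\phi_j\le1+\mu k^2\le2$. Thus $0<d_j\le\nu\le2\mu k$. We use §3.2 with
$$\tau=10^4k\nu\le2\cdot10^4\mu k^2<1/11 .$$

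Choose smooth $h_j$ with $0\le h_j''\le2$ such that $h_j'$ is constantly $\xi d_j$ near $\xi d_j$ for each $\xi\in\Xi$, and $h_j'(t)=\pm13\nu$ for $\pm t\ge13\nu$. This is possible because the prescribed points lie on the graph of the identity. Put
$$H(x)=\sum_{j<k}h_j(x_j-x_{j+1}),\qquad B(x)=\tfrac\mu2\|x\|^2+H(x).$$
Then $0\preceq\nabla^2H\preceq8I$, and the recursion for $\phi$ gives
$$\nabla B(\xi\phi)=\nu\xi e_1\qquad(\xi\in\Xi).\tag{4}$$

*Step 2: moving the equilibrium.* Fix $a$ and $l$, and abbreviate $\omega=\omega_{a,l}$ and $\gamma=\gamma_{a,l}$. Define
$$\Lambda(x)=\nu\gamma(x_1-\omega\phi_1)-\big[H(x)-H(\omega\phi)-\langle\nabla H(\omega\phi),x-\omega\phi\rangle\big].$$
Let $W_{a,l}=\chi\circ\Lambda$, where $\chi$ is smooth, $\chi=0$ on $(-\infty,-\nu\tau/2]$, $\chi'=1$ on $[0,\infty)$, and $0\le\chi''\le4/(\nu\tau)$. Then
$$\nabla W_{a,l}(\omega\phi)=\nu\gamma e_1,\tag{5}$$
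$$\nabla^2(B+W_{a,l})=\mu I+(1-\chi')\nabla^2H+\chi''\,\nabla\Lambda\nabla\Lambda^{\mathsf T}.$$
Each partial derivative of $\Lambda$ is at most $42\nu$ in absolute value. So the last term has norm at most $4\cdot42^2k\nu/\tau<1$, and the Hessian lies between $\mu I$ and $(\mu+9)I$.

We claim that $W_{a,l}$ is invisible until the last coordinate moves. Write
$$\Lambda(x)=\nu\gamma(x_k-\omega)+\sum_{j<k}\lambda_j(x_j-x_{j+1}),$$
$$\lambda_j(t)=(\nu\gamma+\omega d_j)(t-\omega d_j)-h_j(t)+h_j(\omega d_j).$$
Since $|\nu\gamma+\omega d_j|\le13\nu$, the concave function $\lambda_j$ attains its maximum in $[-13\nu,13\nu]$. It is $26\nu$-Lipschitz and vanishes at $\omega d_j\in[-3\nu,3\nu]$. Hence $\lambda_j\le416\nu^2$, and the sum is at most $\nu\tau/20$.

If $|x_k-\zeta_{b,l}|<\tau/40$ with $b\in\{a,a+1\}$, then (2) gives $\nu\gamma(x_k-\omega)\le-3\nu\tau/4$. Therefore
$$W_{a,l}(x)=0\quad\text{whenever }|x_k-\zeta_{b,l}|<\tau/40,\ \ b\in\{a,a+1\}.\tag{6}$$

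*Step 3: the cycle.* Let $g^a$ be the zero-sum game
$$(B+W_{a,1})(x)-(B+W_{a,2})(y)+4\nu x_1y_1/\phi_1 .$$
It is a core. Put $\iota(\xi,\eta)=(\xi\phi,\eta\phi)$. By (4), (5) and $\gamma_a=-S(\omega_a)$, the equilibrium of $g^a$ is $\iota(\omega_a)$.

For $\xi\in\Xi$, equation (4) also gives
$$B(\xi\phi+s)=B(\xi\phi)+\nu\xi s_1+\tfrac\mu2\|s\|^2+\sum_{j<k}D_j(s_j-s_{j+1}),$$
where each $D_j$ vanishes near zero. On $\Omega_t$ with small $\delta$, the terms with $j\ge t$ vanish. Together with (6), this shows that $g^{a-1}$ and $g^a$ are twins at $\iota(\zeta_a)$.

Apply Lemma 4, and then Lemma 3 with $z_a=A\iota(\zeta_a)$. Both lower bounds follow, since $1/\tau=\Omega(\kappa/k^2)$. ∎

### 4.2 General-Sum Games

In a general-sum game, influence between coordinates can run in one direction only. This allows a longer chain at the same condition number. Put
$$\beta=1-3\mu,\qquad\phi_j=\beta^{j-1},\qquad\iota(\zeta)=(\zeta\phi,\zeta\phi)\in\mathbb C^k\times\mathbb C^k .$$
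Take the complex coordinates as blocks, and let $Q=(\frac12\|x\|^2,\frac12\|y-x\|^2)$.

**Lemma 5.** *Take finitely many smooth $\beta^k$-Lipschitz maps $G:\mathbb C\to\mathbb C$ and a finite set $Z$ containing their fixed points. There are cores $g^G$ with the following properties. If $G(w)=w$, then $\iota(w)$ is the equilibrium of $g^G$. If $\zeta\in Z$ and $G(\zeta)=G'(\zeta)$, then $g^G$ and $g^{G'}$ are twins at $\iota(\zeta)$.*

*Proof.* Choose a smooth $(1+\mu)$-Lipschitz map $\vartheta:\mathbb C\to\mathbb C$ that is constantly $\zeta$ near each $\zeta\in Z$. To obtain it, insert short plateaus into the identity in each real coordinate. Define
$$T(y)_1=G\big(\vartheta(y_k/\phi_k)\big),\qquad T(y)_{j+1}=\phi_{j+1}\,\vartheta(y_j/\phi_j),$$
$$g^G=\big(\tfrac12\|x-T(y)\|^2,\ \tfrac12\|y-x\|^2\big).$$

Distinct output blocks of $T$ depend on distinct input blocks, each with Lipschitz constant at most $\beta(1+\mu)\le1-2\mu$. The field $(x-T(y),\,y-x)$ is therefore 2-Lipschitz. Its increments satisfy
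$$\langle\Delta F,\Delta z\rangle\ge\|\Delta x\|^2+\|\Delta y\|^2-(2-2\mu)\|\Delta x\|\|\Delta y\|\ge\mu\|\Delta z\|^2.$$
The same holds for $Q$, which is the case $T=0$. The gradients of the costs grow at most linearly, so $g^G$ is a core. If $G(w)=w$, then $T(w\phi)=w\phi$, which gives the equilibrium.

Let $s=(s',s'')\in\Omega_t$ with $\delta$ small, and put $E=\zeta\phi-T(\zeta\phi+s'')$. Then $E$ is supported on the first $t$ blocks. It depends only on $G(\zeta)$ and the first $t-1$ blocks of $s''$. Since
$$g^G(\iota(\zeta)+s)=Q(s)+\big(\langle s',E\rangle+\tfrac12\|E\|^2,\ 0\big),$$
condition (3) follows. ∎

**Theorem 2.** *We have $\alpha_k(\mathcal M_\kappa)=\Theta(1+\kappa/k)$, with absolute constants. Exact evaluation of any unimodal reformulation on $\mathcal M_\kappa$ needs $\Omega(\kappa)$ queries. Both lower bounds hold with two players.*

*Proof.* The upper bound is Lemma 2. For the lower bounds we may assume that $\tau:=300k\mu\le1/11$.

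Let $S^a$ be the field of $P^a$. Its Jacobian is $D+4E$, where $E$ is a quarter turn and $D$ is diagonal with $I\preceq D\preceq(1+20/\tau)I$. Thus
$$\|(D+4E)v\|^2\le2(17+20/\tau)\langle Dv,v\rangle\le(50/\tau)\langle Dv,v\rangle .$$
With $\sigma=\tau/50$, this gives $\|v-\sigma(D+4E)v\|^2\le(1-\sigma)\|v\|^2$. So $G^a=\mathrm{id}-\sigma S^a$ has Lipschitz constant at most
$$1-\tau/100=1-3k\mu\le\beta^k.$$
It fixes $\omega_a$, and $G^{a-1}(\zeta_a)=G^a(\zeta_a)$. Lemmas 5, 4 and 3 finish the proof. ∎

Krauss (1985) showed that maximal monotone operators can be represented by convex–concave functions. The gap between Theorems 1 and 2 puts a price on translations of this kind.

**Corollary 1.** *Suppose each $f\in\mathcal M_\kappa$, with equilibrium $w$, is assigned a game in $\mathcal Z_{\kappa'}$ with equilibrium $Aw$. Here $A$ is an injective affine map depending only on the dimensions, such as $w\mapsto(w,w)$. If values and gradients of the new game can be computed deterministically with $q$ queries to $f$, then $q\sqrt{\kappa'}=\Omega(\kappa)$.*

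*Proof.* The Nikaido–Isoda function of the new game, composed with $A$, is a convex merit function for $f$. Lemma 1 evaluates it with distortion 2 using $O(q\sqrt{\kappa'})$ queries. Apply Theorem 2. ∎

In particular, a translation of constant cost must at least square the condition number, up to a constant.

### 4.3 High Accuracy

Call a merit function on $\mathcal M_\kappa$ *uniform* if, for each $r>0$, its values at distance $r$ from the equilibrium lie between two positive constants independent of the game and the dimension. This holds whenever it has dimension-free two-sided error bounds.

**Theorem 3.** *Let $\kappa\ge132$. Every evaluator with budget $k$ for a uniform convex merit function on $\mathcal M_\kappa$ has distortion*
$$\alpha\ge1+\tfrac1{16}e^{-264k/\kappa}.$$

*Proof.* Put $h=\beta^k/4$. Choose a smooth, even, $4h$-Lipschitz function $\rho$ with $\rho(0)=0$ and $\rho(h)=2h^2$. For $w,e\in\mathbb C$ with $|e|=1$, define
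$$G_{w,e}(\zeta)=w+\rho(\langle\zeta-w,\mathrm ie\rangle)\,e,$$
using the real inner product. This map is $\beta^k$-Lipschitz and sends both $w$ and $w+e$ to $w$. Give the pair $(w,e)$ the two children
$$w_\pm=w+2h^2e,\qquad e_\pm=\big(\sqrt{1-h^2}\pm\mathrm ih\big)e .$$
The maps of the parent and of a child agree at $w_\pm+e_\pm$, since both send it to $w_\pm$. The midpoint of the two points $w_\pm+e_\pm$ is $w+\lambda e$, where $\lambda=2h^2+\sqrt{1-h^2}\ge1+h^2$.

Apply Lemmas 5 and 4 to this binary tree, up to any finite depth. Let $m(w,e)$ be the merit value at $A\iota(w+e)$ in the game of node $(w,e)$. Convexity and (1) give
$$m(w,e)\le\frac{\alpha}{1+h^2}\max_\pm m(w_\pm,e_\pm).$$
Every value $m$ is taken at the same distance $\sqrt2\|\phi\|$ from an equilibrium. So all of them lie between two positive constants independent of the depth. Letting the depth grow gives $\alpha\ge1+h^2$. Finally, $\beta=1-66/\kappa\ge e^{-132/\kappa}$. ∎

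Hence relative accuracy $\epsilon\le1/32$ needs $\Omega(\kappa\log(1/\epsilon))$ queries. This is matched by solving the game with the extragradient method, started at $z$, and reporting the distance to the result.

## 5. Lower Bound for Two Scalar Players

The bounds of §4 use high dimensions, so they leave room for a formula whose cost depends on the dimension. We now exclude this.

**Theorem 4.** *Consider zero-sum games on $\mathbb R\times\mathbb R$ satisfying Assumption 1. For every $k$, no evaluator with budget $k$ achieves finite distortion for a convex merit function, or evaluates a unimodal reformulation exactly.*

*Proof.* Fix an evaluator and any $\tau\in(0,1/11]$. It suffices to construct a cycle as in Lemma 3. We hide the games of §3.2 at a random scale.

*Step 1: removing local curvature.* Fix $a$ and denote the points $\zeta_a,\zeta_{a+1},\omega_a$ by $(\xi_i,\eta_i)$, for $i=1,2,3$. Let $P_i$ and $(u_i,u'_i)$ be the value and gradient of $P^a$ there. For $i\ne j$, strict convexity and concavity give
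$$P_i+u_i(\xi_j-\xi_i)<P^a(\xi_j,\eta_i)<P_j+u'_j(\eta_i-\eta_j).$$
So we can choose $C_{ii}=P_i$ and, for $i\neq j$,
$$P_i-u'_j(\eta_i-\eta_j)<C_{ij}<P_j-u_i(\xi_j-\xi_i).$$

Consider the value of the $3\times3$ matrix game with entries
$$C_{ij}+u_i(\xi-\xi_i)+u'_j(\eta-\eta_j),$$
in which the row player maximizes. Its max–min form shows that it is convex in $\xi$, and its min–max form shows that it is concave in $\eta$. Near $(\xi_i,\eta_i)$, entry $(i,i)$ is a strict saddle, so the value equals the tangent plane of $P^a$ at that point.

Convolve the value with a narrow, even, smooth probability kernel. This gives a smooth convex–concave function $\Phi^a$ that equals those tangent planes near the three points.

*Step 2: the games.* Take large integers $K$ and $J$, and put $r_j=K^{-j}$. Choose independently and uniformly
$$\ell\in\{2,\dots,J+1\},\qquad c\in[0,1)^2,\qquad\sigma\in[0,1].$$
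Let $c^j$ be $c$ rounded down to the grid $r_j\mathbb Z^2$.

Let $\pi_0$ be smooth, even and zero on $[-5,5]$, with $0\le\pi_0''\le1$ and $\pi_0''(t)=1$ for $|t|\ge6$. For $j\ge1$ let $\pi_j=\pi$, a smooth function that equals $\pi_0$ on $[-10K,10K]$ and vanishes outside $[-20K,20K]$. With $\varepsilon=1/(2\|\pi''\|_\infty)$, put
$$p_l(t)=\sum_{j=0}^{\ell}\varepsilon^jr_j^2\,\pi_j\big((t-c^j_l)/r_j\big),\qquad l=1,2 .$$

Term $j$ can have negative curvature only where $9r_{j-1}\le|t-c_l^{j-1}|\le21r_{j-1}$. There its curvature is at least $-\varepsilon^{j-1}/2$, while term $j-1$ has curvature $\varepsilon^{j-1}$. So $p_l$ is convex. Also $p_l=0$ for $|t-c_l|\le4r_\ell$, and $p_l''\ge\varepsilon^\ell$ for $7r_\ell\le|t-c_l|\le8r_\ell$.

Let $b\ge0$ be a smooth cutoff equal to 1 on $[-7,7]$ and to 0 outside $[-8,8]$. Writing $(\xi,\eta)=((x,y)-c)/r_\ell$, define
$$f^a(x,y)=p_1(x)-p_2(y)+\lambda\,b(\xi)b(\eta)\big[\sigma+r_\ell\Phi^a(\xi,\eta)\big].$$
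The last term has nonnegative curvature in $x$ except where $7\le|\xi|\le8$. There $p_1''\ge\varepsilon^{J+1}$ dominates it once $\lambda>0$ is small, and $\lambda$ can be chosen independently of $a,\ell,c,\sigma$. The same argument gives concavity in $y$. The Hessians are uniformly bounded, so a common scaling, which we omit, makes the fields 1-Lipschitz.

Put $z_a=c+r_\ell\zeta_a$. Then $c+r_\ell\omega_a$ is an equilibrium of $f^a$ and $z_a$ is not. This is condition 1 of Lemma 3.

*Step 3: a simulated run.* Fix $a$ and put $\sigma'=\sigma+r_\ell P(\zeta_a)$. With probability $1-O(1/K)$, we have $\sigma'\in[0,1]$, and $z_a$ lies in the same cell as $c$ in the grid $r_{\ell-1}\mathbb Z^2$. They then share a cell in every coarser grid too. Call this event $\mathcal E$.

Define $\bar p_l$ like $p_l$, but round $z_a$ in place of $c$ and sum up to $J+1$. For a query $z_a+v$, call coordinate $l$ *near* if $|v_l|\le r_{\ell+1}$, and *far* if $|v_l|\ge r_{\ell-2}$. Abort if some coordinate is neither. Otherwise, on $\mathcal E$ and for large $K$, the following hold in a neighborhood of the query, for both $f^{a-1}$ and $f^a$.

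- We have $p_l=0$ if coordinate $l$ is near, and $p_l=\bar p_l$ if it is far. In the latter case all terms with $j\ge\ell$ vanish in both sums, and the other terms coincide.
- The last term of the cost is $\lambda[\sigma'+\langle\nabla P(\zeta_a),v\rangle]$ if both coordinates are near, and is zero otherwise.

Answer the queries by these formulas. Given $z_a$, $\sigma'$ and the seed, each query has four possible answers, none depending on $\ell$. So all runs lie in one tree with fewer than $4^k$ queries, and each query aborts for at most six values of $\ell$.

For fixed $\ell$, the map $(c,\sigma)\mapsto(z_a,\sigma')$ is a translation that takes $\mathcal E$ into $[0,1)^2\times[0,1]$. Integrating over this cube gives $\Pr[\mathcal E\text{ and abort}]\le6\cdot4^k/J$. The real runs on $f^{a-1}$ and $f^a$ thus differ with probability at most
$$O(1/K)+6\cdot4^k/J .$$
Choose $K$ and $J$ so that the sum over the four values of $a$ is below $1/3$. Some fixed $(\ell,c,\sigma)$ then satisfies condition 2 of Lemma 3. Since $\tau$ was arbitrary, the theorem follows. ∎

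## 6. Conclusions

No formula of bounded cost extends the convexity of GNI from quadratic games to all convex–concave games. With strong monotonicity, a convex merit function costs as much as a best response in zero-sum games, and as much as an equilibrium in general-sum games.

The results have the following limits.

- Theorems 1–3 concern dimension-free budgets. Our proof uses a dimension doubly exponential in $k$ to accommodate unrestricted queries.
- The general-sum instances have a 1-Lipschitz field, but we do not bound a player's curvature in the opponent's variables.
- Merit functions here are functions of the strategy profile. We leave open reformulations with auxiliary variables, and the zero-sum analogue of Theorem 3.
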